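\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cE}{\mathcal{E}}
\begin{document}
\title{On the Generation of Random Interleavers\\ with Large Spread}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For blocklength $N$ and any $s\le\sqrt N/4$, we show that an interleaver can be drawn exactly uniformly from those with spread at least $s$ in expected polynomial time, and that their number can be approximated in randomized polynomial time. We then allow an arbitrary list of forbidden pairs of assignments, with each assignment in at most $\epsilon N$ pairs for a small absolute constant $\epsilon$. Sampling with exponentially small error and approximate counting remain polynomial, and the linear order of this condition is best possible. Finally we analyze the classical $S$-random algorithm, without backtracking or repair. If $S^3/N\to\lambda<\infty$, its probability of success converges to $e^{-\lambda}$. For $S\le c\sqrt N$, with $c$ a small absolute constant, this probability is $O(e^{-cS^3/N})$. Hence the usual rule that the algorithm is efficient for all $S<\sqrt{N/2}$ fails for large blocklengths.
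\end{abstract}

\section{Introduction}

The interleaver of a turbo code is expected to look random and also to separate nearby bits. The second property is measured by the spread \cite{dolinar}\cite{crozier}. For a permutation $\pi$ of $\{0,\dots,N-1\}$ the spread is
\begin{equation}
\min_{i\ne j}\big(|i-j|_N+|\pi(i)-\pi(j)|_N\big),\qquad |a|_N=\min(|a|,N-|a|).
\end{equation}
It never exceeds $\sqrt{2N}$ \cite{boutillon}.

Mazumdar, Banerjee and Chaturvedi \cite{mbc} asked how many interleavers have spread at least $s$, and how hard it is to find one at random. They showed that the fraction with spread more than two tends to $e^{-2}$. For the non-cyclic distance and fixed $s$, Blackburn, Homberger and Winkler \cite{bhw} obtained the limit $e^{-(s-1)(s-2)}$. So blind search is impractical even for modest $s$.

The standard alternative is the $S$-random algorithm \cite{pollara}\cite{dolinar}, whose output is the usual benchmark in interleaver design \cite{takeshita}. An interleaver is \emph{$S$-random} if $0<|i-j|\le S$ implies $|\pi(i)-\pi(j)|>S$. The algorithm chooses $\pi(0),\pi(1),\dots$ in turn, each uniformly among the unused values which respect this rule. If there is no such value the run fails and has to be restarted. It was reported in \cite{dolinar}, from experiments, that the time is usually reasonable when $S<\sqrt{N/2}$. We know of no earlier analysis of this rule, and of no earlier polynomial time method for drawing a uniformly random interleaver with spread of order $\sqrt N$.

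This paper addresses both questions. We prove that repeated random swaps give uniform samples and approximate counts for all $s\le\sqrt N/4$. We extend sampling and counting, up to exponentially small errors, to arbitrary pairwise constraints of degree at most $\epsilon N$. In the other direction, we prove that the $S$-random algorithm starts to fail at $S\asymp N^{1/3}$, and that for $S\le c\sqrt N$ it needs $\Omega(e^{cS^3/N})$ runs on average. Here $\epsilon$ and $c$ are small absolute constants.

The extension is a sampling version of the theorem of Erd\H os and Spencer \cite{es} on Latin transversals. Harris and Srinivasan \cite{hs} find such permutations efficiently, but their output need not be uniform. He, Qiu and Sun \cite{hqs} sample constrained permutations under a local lemma condition with a polynomial loss, whereas for pairwise constraints of bounded degree we lose only a constant factor. Our first step is to square the generator of a Markov chain and to examine three sites at a time. This idea is due to Knabe \cite{knabe} and Caputo \cite{caputo}, and it is close to the Bochner method of \cite{bcdp}. The additional difficulty here is that hard constraints remove moves and can disconnect the chain.

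The rest of the paper has the following plan. Section II treats sampling and counting for a given spread, and section III treats arbitrary pairwise constraints. Section IV finds the limit law for the $S$-random algorithm, and section V proves the exponential bound. Section VI concludes. Throughout, $c$ and $C$ are positive absolute constants which may change from line to line.

\section{Sampling Interleavers With a Given Spread}

We identify $\pi$ with its $N$ \emph{cells} $(i,\pi(i))$ in an $N\times N$ array. A \emph{line} is a row or a column. A \emph{conflict graph} $G$ joins some pairs of cells which share no line. A permutation is \emph{valid} if no two of its cells conflict, and $\Omega_G$ is the set of valid permutations. Having spread at least $s$ and being $S$-random are both conditions of this kind.

A \emph{swap} exchanges the values at two positions. Note that a cell outside $\pi$ is created by exactly one swap of $\pi$. One step of the \emph{swap chain} picks two positions independently and uniformly, and swaps them if they are distinct and the result is valid.

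\begin{theorem}\label{t1}
Let $s\ge2$ and $\kappa=N-16s(s-2)>1$. In particular, $s\le\sqrt N/4$ is allowed.

(a) Start the swap chain from any interleaver with spread at least $s$. After $\frac{N^2}{2\kappa}\ln(N!/\delta)$ or more steps, the probability of every such interleaver is within a factor $1\pm\delta$ of the uniform probability.

(b) An exactly uniform sample can be produced in expected time polynomial in $N$. The number of these interleavers can be estimated within a factor $1\pm\delta$, with probability at least $3/4$, in time polynomial in $N$ and $1/\delta$.

The same holds for $S$-random interleavers if $\kappa=N-32S^2-16S>1$.
\end{theorem}

Thus $O(N^2\log N)$ steps suffice for fixed $\delta$ when $s/\sqrt N$ stays below a constant less than $1/4$. We first prove an inequality for every conflict graph of maximum degree at most $\Delta$.

For a pair $t$ of positions, let $\pi t$ be the result of swapping them. For a real function $f$ on $\Omega_G$, put $L_tf(\pi)=f(\pi)-f(\pi t)$ if $\pi t$ is valid, and $L_tf(\pi)=0$ otherwise. Then $L=\sum_tL_t$ is the Laplacian of the graph of valid swaps. Inner products are plain sums unless stated otherwise.

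A \emph{rectangle} $Q$ consists of two rows and two columns. Its four \emph{corners} form two diagonals $D,D'$. Let $\Sigma_Q$ be the set of bijections $\sigma$ from the other rows to the other columns such that $\sigma\cup D$ and $\sigma\cup D'$ are both valid. The pairs $(Q,\sigma)$ are the edges of the graph of valid swaps. Put
\[
g_Q(\sigma)=f(\sigma\cup D)-f(\sigma\cup D'),\qquad
\cE_Q(g)=\sum_{\{\sigma,\sigma'\}}(g(\sigma)-g(\sigma'))^2,
\]
where the last sum is over pairs in $\Sigma_Q$ which differ by a swap. Then $\langle f,Lf\rangle=\sum_{Q,\sigma}g_Q(\sigma)^2$.

Fix an edge $(Q,\sigma)$ and a third row $k$. Rearranging the values in the three rows gives six permutations, three even and three odd. Put $d_k=0$ if all six are valid. Otherwise put $d_k=1$ if at least two of each parity are valid, and $d_k=2$ if not. Let $d(Q,\sigma)=\sum_kd_k$.

\begin{lemma}\label{l1}
For every $f$,
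\begin{equation}\label{boch}
\|Lf\|^2\ge\sum_Q\Big[\cE_Q(g_Q)+\sum_{\sigma\in\Sigma_Q}\big(N-4\Delta-d(Q,\sigma)\big)g_Q(\sigma)^2\Big].
\end{equation}
\end{lemma}

\begin{IEEEproof}
For a triple $J$ of positions let $L_J=\sum_{t\subset J}L_t$. Since $L_t^2=2L_t$,
\begin{equation}\label{square}
L^2=2L+\sum_J(L_J^2-2L_J)+\sum_{t\cap t'=\emptyset}L_tL_{t'}.
\end{equation}
On the valid rearrangements of a triple, $L_J$ is the Laplacian of a complete bipartite graph $K_{p,q}$. Its nonzero eigenvalues lie in $\{p,q,p+q\}$. So $L_J^2-2L_J\ge(1-d_k)L_J$ there, as quadratic forms. The first two terms of (\ref{square}) therefore give each $g_Q(\sigma)^2$ a coefficient of at least $2+\sum_k(1-d_k)=N-d(Q,\sigma)$.

For disjoint $t,t'$, split $2\langle L_tf,L_{t'}f\rangle$ over the sets $\{\pi,\pi t,\pi t',\pi tt'\}$. If all four members are valid, the contribution is
\[
2\big(f(\pi)-f(\pi t)-f(\pi t')+f(\pi tt')\big)^2.
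\]
This is one term of $\cE_Q(g_Q)$ for each of the two rectangles involved. Together these contributions equal $\sum_Q\cE_Q(g_Q)$. If at most two members are valid, the contribution is zero. If exactly three are valid, they form a path whose two edges have differences $g,g'$, and the contribution is at least $-g^2-g'^2$.

An edge $(Q,\sigma)$ lies on such a path only if the other swap creates a cell in conflict with a corner of $Q$. There are at most $4\Delta$ such swaps, and (\ref{boch}) follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t1}]
For spread at least $s$ take $\Delta=2(s-1)(s-2)$ and $r=s-2$. For $S$-random interleavers take $\Delta=4S^2$ and $r=S$. In both cases $\kappa=N-8\Delta-16r$. Conflicting cells differ by one of $\Delta$ fixed vectors modulo $N$, whose entries have size at most $r$. Each vector carries at most one cell of a permutation into a given line. So at most $\Delta$ cells of a line conflict with a given permutation. These facts remain true in every subgraph $H$ of $G$.

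\emph{Eigenvalues.} Work in $\Omega_H$. Let $Q$ have rows $i,j$ and columns $a,b$, and let $(k,y)\in\sigma$. Call $(i,y),(j,y),(k,a),(k,b)$ the \emph{new cells}. Each of the four rearrangements which move $(k,y)$ uses one of the first two new cells, one of the last two, and one corner.

For all but at most $8r$ rows $k$, the row $k$ is at cyclic distance more than $r$ from $i$ and $j$, and $y$ is at cyclic distance more than $r$ from $a$ and $b$. For such $k$, a rearrangement is valid exactly when neither of its new cells conflicts with $\sigma$. If only one new cell conflicts with $\sigma$, two rearrangements of each parity remain valid. Hence $d_k$ is at most the number of new cells in conflict with $\sigma$. All new cells lie in the four lines of $Q$, so
\[
d(Q,\sigma)\le4\Delta+16r .
\]
Lemma \ref{l1} gives $\|Lf\|^2\ge\kappa\langle f,Lf\rangle$. Thus every nonzero eigenvalue of $L$ is at least $\kappa$.

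\emph{Connectivity.} We add the edges of $G$ one at a time. With no conflicts, swaps connect all permutations. Suppose that $\Omega_H$ is nonempty and connected, and let $H'$ be $H$ with one more edge $\{e,e'\}$.

A member of $\Omega_H$ which contains $e$ has at least $N-1-2r-2\Delta\ge1$ swaps which remove $e$ and stay in $\Omega_H$. The result lies in $\Omega_{H'}$ and determines the original permutation. Hence
\begin{equation}\label{half}
|\Omega_{H'}|\ge|\Omega_H|/2 .
\end{equation}
Repeating this repair also constructs a member of $\Omega_G$ in polynomial time.

If $\Omega_{H'}$ is disconnected, choose $f\ne0$ which is constant on its components and has sum zero. Extend $f$ by zero to $\Omega_H$. A member of $\Omega_{H'}$ has at most one neighbor containing both $e$ and $e'$. So $\langle f,Lf\rangle\le\|f\|^2$ in $\Omega_H$, which contradicts $\kappa>1$. By induction every $\Omega_H$ is connected.

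\emph{Algorithms.} The transition matrix is $I-2L/N^2$. It is symmetric, and $L\le N(N-1)I$. So all its eigenvalues, apart from a simple eigenvalue $1$, have absolute value at most $1-2\kappa/N^2$. After $m$ steps the relative error of each probability is at most $N!\,e^{-2\kappa m/N^2}$. This proves (a).

For (b) we use two standard devices \cite{jvv}\cite{glmp}. The number $|\Omega_G|/N!$ is a product of at most $N^3$ ratios $|\Omega_{H'}|/|\Omega_H|$. Each is at least $1/2$ by (\ref{half}), and can be estimated by sampling from $\Omega_H$. For exact sampling apply (a) with $\delta=2^{-N^2}$, and let $\nu$ be the law obtained. The uniform law equals $(1-\delta)\nu+\delta\nu'$ for some law $\nu'$. With probability $1-\delta$ we run the chain. With probability $\delta$ we compute $\nu'$ in time $(N!)^{O(1)}$ and sample from it.
\end{IEEEproof}

\section{Interleavers With Arbitrary Conflicts}

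A designer may wish to forbid further pairs, for example those which produce low weight codewords from inputs of weight two. We now drop all geometric assumptions.

\begin{theorem}\label{t2}
There are absolute constants $\epsilon,c>0$ such that the following holds for all large $N$ and every conflict graph $G$ of maximum degree at most $\epsilon N$. A sample within total variation distance $e^{-cN}$ of the uniform law on $\Omega_G$ can be produced in expected time polynomial in $N$. For $\delta\ge e^{-cN}$, the number $|\Omega_G|$ can be estimated within a factor $1\pm\delta$, with probability at least $3/4$, in time polynomial in $N$ and $1/\delta$.
\end{theorem}

This covers the Latin transversals of any array in which no symbol occurs more than $\epsilon N$ times. The linear order cannot be improved, since joining two rows completely gives degree $N-1$ and leaves no valid permutation.

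Two new obstacles appear. First, a permutation may conflict with all of a line. Second, the swap chain may be disconnected. For example, if $(i,k)$ conflicts with $(k,i)$ for all $i\ne k$, the degree is one and the identity has no valid swap. Lemma \ref{l2} deals with the first obstacle and Lemma \ref{l3} with the second.

Put $\Delta=\epsilon N$, with $\epsilon$ sufficiently small. Let $H$ be any subgraph of $G$, and let $\mu_H$ be the uniform law on $\Omega_H$. Validity, $L$ and $\Sigma_Q$ refer to $H$. The following notions always refer to $G$.

Cells $(i,a)$ and $(k,y)$ are \emph{locked} if $(i,y)$ conflicts with $(k,a)$. A cell is locked to at most $\epsilon N^2$ others. A set of cells is \emph{typical} if no cell of the array is locked to more than $N/100$ of its members.

For a cell $e$ and a line $\ell$, let $w(e,\ell)$ be the fraction of the cells of $\ell$ which conflict with $e$. Define $w(e,e')$ by summing over the two lines of the cell $e'$, and $w(e,Q)$ by summing over the four lines of $Q$. For every $\sigma\in\Sigma_Q$, counting conflicts gives
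\begin{equation}\label{w}
\sum_{\text{all }e}w(e,\cdot)\le4\epsilon N,\qquad
\sum_{e'\in\sigma}w(e,e')\le2\epsilon,\qquad w(e,Q)\le2\epsilon,
\end{equation}
where the dot stands for a cell or for $Q$.

\begin{lemma}\label{l2}
If $f$ vanishes outside the typical members of $\Omega_H$, then $\|Lf\|^2\ge\frac N2\langle f,Lf\rangle$.
\end{lemma}

\begin{IEEEproof}
Fix $Q$, and write $g=g_Q$ and $\cE=\cE_Q(g)$. Note that $g(\sigma)=0$ unless $\sigma$ is typical. If $d_k>0$, then a new cell conflicts with $\sigma$, or with a corner, or with another new cell. In the last case $(k,y)$ is locked to a corner. So for typical $\sigma$,
\begin{equation}\label{curv}
N-4\Delta-d(Q,\sigma)\ge N\Big(0.9-2\sum_{e\in\sigma}w(e,Q)\Big).
\end{equation}
Define $X_0=\sum_\sigma g(\sigma)^2$ and, for $m\ge1$,
\[
X_m=\sum_\sigma g(\sigma)^2\sum_{e_1,\dots,e_m\in\sigma}w(e_1,Q)\,w(e_2,e_1)\cdots w(e_m,e_{m-1}),
\]
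where repetitions are allowed. By (\ref{boch}) and (\ref{curv}) it suffices to prove
\begin{equation}\label{hardy}
X_1\le\tfrac1{10}(X_0+\cE/N).
\end{equation}

For fixed $\sigma$ and $e_m$, summing over $e_1,\dots,e_{m-1}$ in this order gives at most $(2\epsilon)^m$, by (\ref{w}). Hence $X_m\le N(2\epsilon)^mX_0$, which is at most $(4\epsilon)^mX_0$ for $m>N/10$. For $m\le N/10$ we divide the terms of $X_m$ into three classes.

(i) Terms with $\sum_{e\in\sigma}w(e,e_m)\ge1/4$ total at most $4X_{m+1}$.

(ii) Terms with $e_m=e_j$, for a given $j<m$, total at most $(2\epsilon)^{m-j}X_j$. To see this, bound $w(e_{j+1},e_j)$ by $2\epsilon$ and sum over $e_{j+1},\dots,e_{m-1}$ in this order.

(iii) In any other term, try to swap $e_m$ with another cell of $\sigma$. Fewer than $N/4$ partners create a cell in conflict with $\sigma$. At most $4\Delta$ create a cell in conflict with a corner. At most $N/100$ are locked to $e_m$, and at most $N/10$ are among $e_1,\dots,e_{m-1}$. So at least $N/2$ swaps lead to some $\sigma'\in\Sigma_Q$ which still contains $e_1,\dots,e_{m-1}$. Summing over these,
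\[
g(\sigma)^2\le\frac4N\sum_{\sigma'}\Big[g(\sigma')^2+(g(\sigma)-g(\sigma'))^2\Big].
\]
The pair $(\sigma',e_m)$ determines $\sigma$. Hence, by the first bound in (\ref{w}), the terms $g(\sigma')^2$ contribute at most $16\epsilon X_{m-1}$. An ordered pair $(\sigma,\sigma')$ leaves two choices for $e_m$. Hence the differences contribute at most $16(2\epsilon)^m\cE/N$.

For every $m\ge1$ we have shown that
\[
X_m\le4X_{m+1}+16\epsilon X_{m-1}+\sum_{1\le j<m}(2\epsilon)^{m-j}X_j+16(4\epsilon)^m(X_0+\cE/N).
\]
Multiply by $8^m$ and sum. The finite quantity $Y=\sum_{m\ge1}8^mX_m$ then satisfies
\[
Y\le Y/2+C\epsilon\,(Y+X_0+\cE/N).
\]
This gives (\ref{hardy}) when $\epsilon$ is small.
\end{IEEEproof}

The \emph{swap process} of $H$ performs each valid swap at rate one. Its transition matrix at time $t$ is $e^{-tL}$. Let $L_0$ be the principal submatrix of $L$ on the typical members of $\Omega_H$. Then $e^{-tL_0}$ describes the process killed when it becomes atypical.

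\begin{lemma}\label{l3}
For every $H\subseteq G$, at most one eigenvalue of $L_0$, counted with multiplicity, lies in $[0,N/3]$.
\end{lemma}

\begin{IEEEproof}
We first show that the killed process is driven away from the atypical set. Fix a cell $e$. Let $x(\pi)$ be the number of cells of $\pi$ locked to $e$, and put $h=2^x$. At most $\epsilon N^2$ swaps create a cell locked to $e$, and each multiplies $h$ by at most $4$.

Let $\pi$ be typical with $x\ge N/200$. At least $x(N-1)/2$ swaps remove a cell locked to $e$. Among them at most $xN/100$ exchange two cells locked to each other, at most $\epsilon N^2$ create a cell in conflict with $\pi$, and at most $\epsilon N^2$ create a cell locked to $e$. So at least $N^2/500$ valid swaps decrease $x$. It follows that on the whole typical set
\[
-Lh\le-cN^2h+CN^22^{N/200}.
\]
Killing can only reduce the mean of $h$. So from any typical start, its mean at time $1/N$ is at most $e^{-cN}2^{N/100}+C2^{N/200}$.

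Let $\partial$ be the set of typical permutations with an atypical neighbor. Each of them has $x>N/100-2$ for some $e$. By Markov's inequality and a union bound over $e$, the symmetric substochastic matrix $M=e^{-L_0/N}$ satisfies $M(\pi,\partial)\le e^{-cN}$ for all $\pi$.

Now let $L_0f=\theta f$, with $\|f\|=1$ and $\theta\le N$. Then $f=e^{\theta/N}Mf$, and the Cauchy--Schwarz inequality gives
\[
\sum_{\pi\in\partial}f(\pi)^2\le e^2\sum_{\pi'}f(\pi')^2M(\pi',\partial)\le e^{2-cN}.
\]
Extend $f$ by zero. On the typical set $Lf=\theta f$. Outside it, $Lf$ depends only on the values of $f$ on $\partial$. Since $L$ has norm at most $N^2$, we get $\|Lf\|^2\le\theta^2+e^{-cN}$. Lemma \ref{l2} yields $\theta^2+e^{-cN}\ge\theta N/2$. So $L_0$ has no eigenvalue in $[1,N/3]$.

Finally, add the edges of $H$ one at a time, and follow the second smallest eigenvalue $\theta_2$ of $L_0$. With no conflicts, $\theta_2\ge N$ by Lemma \ref{l1} and interlacing. When an edge is added, $L_0$ is restricted to a principal submatrix, and then each diagonal entry falls by at most one. Thus $\theta_2$ falls by at most one. It can never cross the interval $[1,N/3]$.
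\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t2}]
We use the lopsided local lemma in the following standard form \cite{es}\cite{ls}; for the conditional bound see also \cite{hss}\cite{hs}. Consider events stating that a uniform permutation contains a given partial permutation. Suppose that each event of a family has probability at most $\xi(1-\xi)^{d}$, and shares a line with at most $d$ others. Then with positive probability none occurs. Conditioning on this multiplies the probability of any event of the same kind by at most $(1-\xi)^{-d'}$, if it shares a line with at most $d'$ members of the family.

Each line meets at most $\epsilon N^2$ edges of $H$. Taking $\xi=2/N^2$ and $d=4\epsilon N^2$, we find that $\Omega_H\ne\emptyset$ and
\begin{equation}\label{lll}
\mu_H(F\subseteq\pi)\le(4/N)^{|F|}\qquad\text{for }|F|\le N/2.
\end{equation}
With $k=\lceil N/100\rceil$, the atypical permutations therefore have measure at most $N^2(4e\epsilon N/k)^k\le e^{-cN}$.

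We claim that every $f:\Omega_H\to[0,1]$ satisfies
\begin{equation}\label{warm}
\|e^{-L}f-\mu_H(f)\|_{L^1(\mu_H)}\le e^{-cN}.
\end{equation}
Let $u=f-\mu_H(f)$, and let $\chi$ be the indicator of the typical set. The stationary process visits the atypical set by time one with probability at most $e^{-cN}$. So $e^{-L}u$ differs from $e^{-L_0}(\chi u)$ by at most $e^{-cN}$ in $L^1(\mu_H)$.

In $L^2(\mu_H)$ we have $\langle\chi,L_0\chi\rangle\le e^{-cN}$. By Lemma \ref{l3}, $\chi$ is within $e^{-cN}$ of a multiple of the first eigenfunction of $L_0$. Also $|\langle\chi u,\chi\rangle|\le e^{-cN}$, because $u$ is bounded and has mean zero. Hence the component of $\chi u$ along that eigenfunction is exponentially small. All other components are multiplied by at most $e^{-N/3}$. This proves (\ref{warm}).

The algorithm starts from a uniform permutation and treats the edges of $G$ in turn. Let $H$ consist of the edges already treated. While the current permutation contains both ends of the next edge, run the swap process of $H$ for one unit of time. Report failure if $N$ such runs do not suffice.

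Compare this with an ideal algorithm in which each run returns a fresh sample from $\mu_H$. The ideal algorithm is rejection sampling. Its output is uniform unless it fails, and failure has probability at most $e^{-cN}$ by (\ref{lll}). Each of its at most $N^4$ possible runs starts from a subprobability measure whose density with respect to $\mu_H$ is at most one. By (\ref{warm}), replacing the ideal runs by real ones, starting from the last, changes the output law by at most $N^4e^{-cN}$ in total.

Counting follows as in Theorem \ref{t1}, since each ratio is at least $1-16/N^2$ by (\ref{lll}).
\end{IEEEproof}

\section{The $S$-Random Algorithm With Small Spread}

Let $p(N,S)$ be the probability that one run of the $S$-random algorithm succeeds, and put $\lambda=S^3/N$.

\begin{theorem}\label{t3}
There is an absolute constant $c>0$ such that, uniformly for $S\ge1$ with $\lambda\le\log^2N$,
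\begin{equation}
p(N,S)=e^{-\lambda}+O(N^{-c}).
\end{equation}
\end{theorem}

Call two distinct values \emph{close} if they differ by at most $S$. Let $R_n$ be the set of unused values when $n$ remain. Events concerning $R_n$ include the condition that the run gets that far. \emph{Step $m$} chooses a value from $R_m$. A value, used or not, is \emph{blocked} at a step if it is close to one of the last $S$ choices. Let $B_m$ be the number of blocked values in $R_m$ at step $m$. Always $B_m\le2S^2$, and each value is blocked in at most $2S^2$ steps.

Let $\eta_x(n)$ be the sum of $1/(m-1)$ over the steps $m>n$ at which $x$ is blocked. For every set $F$ of values,
\begin{equation}\label{mart}
P\big(F\subseteq R_n,\ \eta_x(n)\le\eta\text{ for all }x\in F\big)\le(e^\eta n/N)^{|F|}.
\end{equation}
Indeed, suppose that $F\subseteq R_m$ and that $a_m$ members of $F$ are unblocked. Step $m$ avoids $F$ with probability at most $1-a_m/m\le(1-1/m)^{a_m}$. So
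\[
\mathbf 1\{F\subseteq R_n\}\prod_{m>n}(1-1/m)^{-a_m}
\]
is a supermartingale as $n$ decreases. On the event in (\ref{mart}) it is at least $(e^{-\eta}N/n)^{|F|}$.

\begin{IEEEproof}[Proof of Theorem \ref{t3}]
Put $n_0=\lceil SN^{0.05}\rceil$, $\ell=\lceil\log^2N\rceil$ and $D_n=30(Sn/N+\ell)$. Call $R_n$ \emph{regular} if no value is close to more than $D_n$ of its members.

Let $n\ge n_0$, and suppose that $R_m$ is regular for all $m>n$. Then $B_m\le SD_m\le m/2$ at these steps, so the run reaches $R_n$. For $u\ge n$, a value is blocked in at most $SD_{3u}$ of the steps in $(u,2u]$. Summing over $u=n,2n,4n,\dots$ gives
\[
\eta_x(n)=O\Big(\frac{S^2\log N}{N}+\frac{S\ell}{n_0}\Big)=O(N^{-0.04}).
\]
Apply (\ref{mart}) to sets of $\ell$ values close to a given value. By Markov's inequality, $R_n$ is the first irregular set with probability at most
\[
N\binom{2S}{\ell}\Big(\frac{2n}N\Big)^{\ell}\Big/\binom{\lceil D_n\rceil}{\ell}\le N2^{-\ell}.
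\]
While $R_m$ is regular, step $m$ avoids a given set of $k$ values with probability at least $1-k/(m-SD_m)$. Multiplying these bounds, and using (\ref{mart}) in the other direction, we get
\begin{equation}\label{mom}
P(F\subseteq R_n)=\big(1+O(N^{-0.04})\big)(n/N)^{|F|}\qquad(|F|\le4,\ n\ge n_0).
\end{equation}

There are $NS-O(S^2)$ close pairs. There are $O(NS^2)$ triples in which one value is close to both others. By (\ref{mom}), $R_{n_0+S}$ contains on average $O(\lambda N^{0.1})$ close pairs and $O(N^{-0.1})$ such triples. The number $K$ of close pairs in $R_{n_0}$ has mean $\lambda N^{0.1}+O(N^{0.07})$ and variance $O(N^{0.17})$. Hence, with probability $1-O(N^{-c})$, the run reaches $R_{n_0}$, the close pairs in $R_{n_0+S}$ are disjoint and at most $N^{0.12}$ in number, and
\[
K=\lambda N^{0.1}+O(N^{0.09}).
\]

If $\lambda\le N^{-0.11}$, then with probability $1-O(N^{-c})$ there is no close pair in $R_{n_0+S}$ and the run succeeds. So assume that $\lambda>N^{-0.11}$, which gives $S>N^{0.29}$. Condition on a history up to $R_{n_0}$ with the properties above.

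Continue in continuous time. Give each unused value an independent Poisson clock of rate one, and choose it at the first ring at which it is unblocked. The order of choices has the correct law. A value with no close partner in $R_{n_0+S}$ is never blocked again. A close pair in $R_{n_0}$ is unblocked as long as both members are unused. At most $N^{0.12}$ unused values are blocked at any time.

Define $t_\pm$ by $n_0e^{-t_\pm}=S(1\pm N^{-0.01})$. The number of unused values without a partner is binomial. So, with probability $1-O(N^{-c})$, at least $S+2N^{0.12}$ values remain at time $t_+$, and at most $S$ remain at time $t_-$.

Assume this. If no close pair remains at time $t_+$, then all blocking of unused values ends within $S$ further steps. The run cannot stop during these steps, so it succeeds. If a close pair remains at time $t_-$, its members cannot be placed more than $S$ positions apart, so the run fails. Finally, the probability that no close pair remains at time $t_\pm$ is
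\[
(1-e^{-2t_\pm})^K=e^{-\lambda}+O(N^{-c}).
\]
This completes the proof.
\end{IEEEproof}

\section{The $S$-Random Algorithm With Higher Spread}

When $S$ is of order $\sqrt N$, blocking strongly affects which values are left at the end, and (\ref{mom}) is no longer available. We will show that blocking cannot keep these values apart.

\begin{theorem}\label{t4}
There are absolute constants $c,C>0$ such that, for $1\le S\le c\sqrt N$,
\begin{equation}
p(N,S)\le Ce^{-cS^3/N}.
\end{equation}
\end{theorem}

The idea is to condition on the late part of the run, and to exchange the values which are left at the end with values which were used early.

It suffices to prove that $p(N,S)\le CNe^{-c\lambda}$ for $\lambda\ge1$ and large $N$. Indeed, the factor $N$ is absorbed when $\lambda$ exceeds a large multiple of $\log N$, and Theorem \ref{t3} covers smaller $\lambda$. Put $\rho=S^2/N$, which is below a small constant, and $n_1=\lceil\sqrt\rho\,N\rceil$. A sequence of distinct values is \emph{legal} if close values in it are more than $S$ places apart.

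\begin{lemma}\label{l4}
Fix a sequence $\mathbf w$ of $S$ values. For a set $U$ disjoint from $\mathbf w$, let $W(U)$ be the probability that $R_{|U|}=U$ and that the last $S$ choices at that moment are $\mathbf w$. If $n_1/2\le|U|\le2n_1$ and $x$ lies in neither $U$ nor $\mathbf w$, then
\begin{equation}
c\sqrt\rho\,W(U)\le W(U\cup\{x\})\le C\sqrt\rho\,W(U).
\end{equation}
\end{lemma}

\begin{IEEEproof}
A legal sequence $\mathbf u$ which leaves $n$ values unused has probability $\frac{n!}{N!}\Pi(\mathbf u)$, where
\[
\Pi(\mathbf u)=\prod_{m>n}(1-B_m/m)^{-1}.
\]
For $n\ge n_1/2$ this product makes sense for every sequence of distinct values, and $B_m\le m/2$.

Replacing one entry by an unused value changes $B_m$ by $O(S)$ in $S$ steps, and by at most one in $O(S^2)$ further steps. Deleting the first entry has the same effect, and also raises each $m$ by one. So either operation changes $\log\Pi$ by $O(S^2/n_1)=O(1)$.

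Let $\Gamma$ and $\Gamma'$ be the sums of $\Pi$ over the legal sequences ending in $\mathbf w$ which leave $U$ and $U\cup\{x\}$, respectively. It is enough to prove that $cN\Gamma'\le\Gamma\le CN\Gamma'$.

Take a sequence counted in $\Gamma'$ and a place $j$ with $S<j\le N/2$. Put $x$ in place $j$, and attach the displaced value at the front. The result is legal for all but $O(S^2)$ places $j$, hence for at least $N/4$ of them. It determines both $j$ and the original sequence. So $\Gamma\ge cN\Gamma'$.

Conversely, take $\mathbf u$ counted in $\Gamma$, with $x$ in place $i$. If $i=1$, delete $x$. These sequences contribute at most $C\Gamma'$. If $i>1$, choose $2\le j\le N/2$ with $|j-i|>S$. Put $u_j$ in place $i$, put $u_1$ in place $j$, and delete the first place. Again the result is legal for at least $N/4$ choices of $j$. It arises from at most $N^2$ pairs $(\mathbf u,j)$. So $\Gamma\le CN\Gamma'$.
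\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{t4}]
Use the Poisson clocks of section IV. Consider a run which reaches $R=R_S$. Let $\mathbf v$ be its last $n_1-S$ choices, $V$ their set, $\mathbf t$ their waiting times, and $\mathbf w$ the $S$ choices before them. Write $\omega=(\mathbf w,\mathbf v,\mathbf t)$. Let $\tau_x$ be the total duration of the steps of $\mathbf v$ at which $x$ is unblocked. It depends only on $\omega$.

A step with $A$ available values makes a specified choice after time $t$ with density $e^{-At}$. Splitting $A$ into its parts in $V$ and in $R$, we see that $(\omega,R)$ has density
\begin{equation}\label{dens}
\psi(\omega)\,q_\omega(R),\qquad q_\omega(R)=W(V\cup R)\prod_{x\in R}e^{-\tau_x},
\end{equation}
where $\psi$ does not depend on $R$. The same formula describes the last $n_1$ choices made before reaching $R_r$, for any other $r\le N-n_1$. So for each size of $R$, the total mass of (\ref{dens}) is at most one.

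Divide the values into $J=\lceil N/S\rceil$ intervals of at most $S$ consecutive integers. Let $\mathcal R$ be the family of sets which avoid $\mathbf w$ and $V$, and have at most two members in each interval. Since $2J\le n_1$, Lemma \ref{l4} applies throughout $\mathcal R$. With $Z_\omega=\sum_{R\in\mathcal R}q_\omega(R)$, we have
\begin{equation}\label{mass}
\int\psi(\omega)Z_\omega\,d\omega\le2J+1\le N,
\end{equation}
where the integral includes the sum over $\mathbf w$ and $\mathbf v$.

\emph{No value has a large weight.} Put $k=\lceil30\sqrt\rho\,S\rceil$, so that $k\ge\lambda$. Always $\eta_x(n_1)\le2S^2/n_1\le2\sqrt\rho$. By (\ref{mart}), some value is close to $k$ members of $R_{n_1+S}$ with probability at most
\[
N\binom{2S}{k}(2\sqrt\rho)^k\le Ne^{-k}.
\]
Otherwise each value is blocked in at most $b=kS$ steps of $\mathbf v$. Note that $S\le b\le C\rho n_1$. Given the choices, the waiting times are independent and exponential, with rate at most $m$ at step $m$. Therefore
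\[
E\,e^{-b\tau_x}\le\prod_{m=2b+1}^{n_1}\frac m{m+b}\le\Big(\frac{3b}{n_1}\Big)^{b}.
\]
So $e^{-\tau_x}>3eb/n_1$ has conditional probability at most $e^{-b}$. Thus, outside an event of probability at most $2Ne^{-\lambda}$, a run which reaches $R_S$ has
\begin{equation}\label{small}
z_x:=\sqrt\rho\,e^{-\tau_x}\le\delta:=C\rho^{3/2}\qquad\text{for all }x.
\end{equation}

\emph{The last values collide.} Fix $\omega$ satisfying (\ref{small}) with $Z_\omega>0$. Draw $R$ from $\mathcal R$ with probabilities $q_\omega(R)/Z_\omega$. Let $\mathcal S$ be the event that $R$ has $S$ members, all in different intervals. Success of the run requires $\mathcal S$.

For an interval $I$, let $m_I$ be the sum of $z_x$ over its values outside $\mathbf w$ and $V$. Put $\bar m_I=\min(m_I,1)$. Condition on $R\setminus I$. By Lemma \ref{l4}, the weights of the cases $|R\cap I|=0,1,2$ are, up to constant factors, in the proportion
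\[
1\;:\;m_I\;:\;\sum_{x<y}z_xz_y .
\]
By (\ref{small}) the last sum lies between $m_I(m_I-\delta)/2$ and $m_I^2/2$. So $I$ is occupied with conditional probability at most $C_1\bar m_I$. If $m_I\ge2\delta$, it is doubly occupied with conditional probability at least $c_1\bar m_I^2$. The constants $c_1$ and $C_1$ do not depend on $\rho$.

If $\sum_I\bar m_I\le S/(e^2C_1)$, then $\mathcal S$ has probability at most
\[
\Big(C_1\sum_I\bar m_I\Big)^S\Big/S!\le e^{-S}\le e^{-\lambda}.
\]
Suppose instead that $\sum_I\bar m_I>S/(e^2C_1)$. The intervals with $m_I<2\delta$ contribute at most $2\delta J=O(\sqrt\rho\,S)$ to this sum, which is less than half of it for small $\rho$. By the Cauchy--Schwarz inequality, the other intervals satisfy $\sum\bar m_I^2\ge cS^2/J\ge c\lambda$. Exposing them one at a time, we find that none is doubly occupied with probability at most $e^{-c\lambda}$.

In both cases $\mathcal S$ has probability at most $e^{-c\lambda}$. By (\ref{dens}) and (\ref{mass}),
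\[
p(N,S)\le2Ne^{-\lambda}+Ne^{-c\lambda},
\]
as required.
\end{IEEEproof}

\section{Conclusion}

Uniformly random interleavers with spread at least $s$ can be generated, and their number approximated, in polynomial time for all $s\le\sqrt N/4$. Up to exponentially small errors, the same is true for any pairwise constraints of degree at most $\epsilon N$. The $S$-random algorithm, in contrast, succeeds with probability tending to $e^{-\lambda}$ when $S^3/N\to\lambda$. When $S$ is a small constant multiple of $\sqrt N$, it needs $e^{\Omega(\sqrt N)}$ runs on average, while $O(N^2\log N)$ random swaps give an almost uniform $S$-random interleaver.

The constants in Theorems \ref{t2} and \ref{t4} are small and have not been optimized. Theorem \ref{t4} does not cover $c\sqrt N<S<\sqrt{N/2}$, nor versions of the algorithm which repair a failed run. Uniform sampling with spread close to $\sqrt{2N}$ is not settled here.

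\end{document}
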